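\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}
\newcommand{\ty}{\hat{t}_{y\pi}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\e}{\mathrm{e}}

\title{Interval estimation under randomized Chromy sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Chromy's sequential algorithm with a random start allows unbiased variance estimation by the Sen-Yates-Grundy formula. We study whether the associated confidence interval is valid. The order of the population is arbitrary. We assume that the inclusion probabilities are at most some $f_1<1$, and that the differences between neighbouring weighted values have a bounded kurtosis. The interval may fail, but at any given tolerance it fails for only a bounded number of the sample sizes between $M/2$ and $M$, however large $M$ is. More precisely, on average over any $j$ of these sizes, the relative error of the variance estimator and the Berry-Esseen error of the studentized Horvitz-Thompson estimator are $O\{j^{-1/2}\log^2(2j)\}$. In the worst case, no variance estimator improves on this rate by more than logarithmic factors. Finally, a fixed multiple of the Sen-Yates-Grundy estimator gives asymptotically conservative intervals for all such populations and all sample sizes if and only if $f_1<1/2$.
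\end{abstract}

\section{Introduction} \label{sec1}

\noindent The algorithm of \cite{chr79} reads an ordered list once, and returns a fixed-size sample which is well spread along the list and has prescribed inclusion probabilities. In the version implemented in the \texttt{SURVEYSELECT} procedure of \texttt{SAS}, the list is closed into a loop and is read from a random start. The purpose of this start is to make the variance estimator of \cite{sen53} and \cite{yg53} unbiased. \\

\noindent \cite{cha19} proved that, for a fixed start, the design is that of ordered pivotal sampling \citep{dt98,cha12}. He deduced a central-limit theorem for the fixed start, and explicit second-order inclusion probabilities for the random start. These two results do not yet justify a confidence interval. They concern different designs, and an unbiased variance estimator need not be consistent. In his simulations, intervals with a nominal error rate of $5\%$ had error rates from $8.1\%$ to $13.5\%$ for $n=50$, and from $4.3\%$ to $7.0\%$ for $n=200$. \\

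\noindent Earlier work on inference for such designs gives conservative results, or relies on some structure in the population. For ordered pivotal sampling, conservative variance estimators are given by \cite{cr17} and \cite{cl21}. \cite{cha15} left open the construction of consistent estimators, even under a model. Random stratum boundaries go back to \cite{ful70}. For one-per-stratum spatial sampling, consistent variance estimators are available for differentiable variables, see \cite{bfm12} and the references therein. For local pivotal methods, \cite{gd26} compare Monte Carlo and model-assisted estimators by simulation. We know of no consistency result for randomized Chromy sampling. \\

\noindent We give a design-based theory for this procedure. There is no model and no smoothness assumption. We only require an upper bound $f_1<1$ on the inclusion probabilities, and a local fourth-moment condition. Under these conditions, we obtain the following results.
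\begin{itemize}
\item For a given population, the variance estimator and the interval are accurate for all but a bounded number of the sample sizes in $[M/2,M]$. The bound depends on the required accuracy, but not on $M$ or on the population size. Exceptional sizes do exist.
\item The underlying error bound for variance estimation is minimax up to logarithmic factors, among all estimators.
\item If $f_1<1/2$, widening the interval by a fixed factor makes it asymptotically conservative at every sample size, exceptional or not. If $f_1\geq 1/2$, no factor does so for all populations.
\end{itemize}
The failures come from a resonance between the list and the sampling step. The main point is that one list cannot resonate with many steps, which we establish by a large sieve inequality in the manner of \cite{gal67}. Averaging over a scale parameter to remove oscillations is a familiar device in lattice point problems \citep{ken48}. \\

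\noindent Section \ref{sec2} sets out the framework. Section \ref{sec3} recalls the design, and gives a population for which the interval fails. The main results are stated in Section \ref{sec4} and discussed in Section \ref{sec5}. Their proofs are deferred to the Appendix.

\section{Notation and assumptions} \label{sec2}

\noindent The units of the population $U=\{1,\ldots,N\}$ are listed in a fixed order. Unit $k$ has a size measure $p_k>0$, with $\sum_{k\in U}p_k=1$, and a value $y_k$. For the sample size $n$, its inclusion probability is $\pi_k=np_k$ and its sample membership indicator is $I_k$. The total $t_y=\sum_{k\in U}y_k$ is estimated by $\ty=\sum_{k\in U}y_kI_k/\pi_k$. \\

\noindent Since the list is a loop, we index the units by all the integers, and identify $k+N$ with $k$. Put $P_0=0$, $P_k-P_{k-1}=p_k$ and $J_k=[P_{k-1},P_k)$. Let $z(\cdot)$ be the $1$-periodic step function equal to $z_k=y_k/p_k$ on $J_k$. We fix an integer $M\geq 4$ and consider the sample sizes $n\in[M/2,M]$. The moments of the local differences are
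\begin{equation}
m_r=M\int_0^{1/M}\!\!\int_0^1|z(x+u)-z(x)|^r\,dx\,du,\qquad r=2,4.
\end{equation}
Our assumptions are the following.
\begin{itemize}
\item[H1:] For some $f_1<1$, we have $Mp_k\leq f_1$ for all $k\in U$.
\item[H2:] The $z_k$'s are not all equal, and $m_4\leq\kappa\, m_2^2$ for some $\kappa\geq 1$.
\end{itemize}

\noindent Under (H1), all the inclusion probabilities considered are at most $f_1$. They are not bounded below, and the sampling fraction need not be small. \\

\noindent The number $\kappa$ in (H2) bounds the kurtosis of the differences between units less than one sampling step apart. Our bounds show their dependence on $\kappa$, which may therefore grow with $M$. If assumptions H2 and H3 of \cite{cha19} hold with constants $C_1$ and $C_2$ for some $n\in[M/2,M]$, we may take $\kappa=1024\,C_1/C_2^2$, see Appendix \ref{appA1}. Unlike these assumptions, (H2) allows the variance to be of smaller order than $N^2/n$. For example, $\kappa$ is bounded for equal probabilities and $y_k=\cos(2\pi k/N)$. It is large when a few jumps account for most of the local variation, and the jump from unit $N$ to unit $1$ counts like any other.

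\section{Randomized Chromy sampling} \label{sec3}

\noindent A start $s\in U$ is drawn with probability $p_s$, and the units $k=s,\ldots,s+N-1$ are visited in turn. Let $F_k$ be the fractional part of $\pi_s+\cdots+\pi_k$. Let $D_k\in\{0,1\}$ be the excess of $I_s+\cdots+I_k$ over the integer part of this sum. With $F_{s-1}=D_{s-1}=0$, Chromy's algorithm may be written as follows.
\begin{itemize}
\item[(a)] If $F_k>F_{k-1}$, set $D_k=1$ with probability $\pi_k/(1-F_{k-1})$, and $D_k=D_{k-1}$ otherwise. Take $I_k=D_k-D_{k-1}$.
\item[(b)] If $F_k<F_{k-1}$, set $D_k=0$ with probability $(1-\pi_k)/F_{k-1}$, and $D_k=D_{k-1}$ otherwise. Take $I_k=1+D_k-D_{k-1}$.
\end{itemize}
In both cases, we call the first alternative a \emph{reset}. Given $s$, the resets are independent, $E(D_k|s)=F_k$ and $E(I_k|s)=\pi_k$. \\

\noindent Let $\pi_{kl}$ be the second-order inclusion probabilities, averaged over the start. The numbers $\Delta_{kl}=\pi_k\pi_l-\pi_{kl}$ are non-negative. The variance of $\ty$ and its Sen-Yates-Grundy estimator for the sample $S$ are
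\begin{equation}
V_n=\sum_{\{k,l\}\subset U}\Delta_{kl}\left(\frac{y_k}{\pi_k}-\frac{y_l}{\pi_l}\right)^2,\qquad
\hat V_n=\sum_{\{k,l\}\subset S}\frac{\Delta_{kl}}{\pi_{kl}}\left(\frac{y_k}{\pi_k}-\frac{y_l}{\pi_l}\right)^2.
\end{equation}
Let $\Phi$ be the standard normal distribution function. For $u>0$, the interval with nominal level $2\Phi(u)-1$ is
\begin{equation} \label{ci}
\left[\ty-u\hat V_n^{1/2},\ \ty+u\hat V_n^{1/2}\right].
\end{equation}

\noindent A single start positions all the implicit strata, so that its effect need not vanish as $n$ grows. This is illustrated by Proposition \ref{prop1}, whose populations also satisfy all the assumptions of \cite{cha19}.

\begin{prop} \label{prop1}
Let $1/2\leq f_1<1$. For each even $n\geq4$, there is a population satisfying (H1) and (H2) with $M=n$ and $\kappa=2$, such that the following holds as $n\to\infty$. The law of $(\ty-t_y)/V_n^{1/2}$ has a non-normal limit, and the coverage of (\ref{ci}) tends to $1-f_1$ for every $u>0$.
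\end{prop}

\begin{proof}
Take $N=2n$, $\pi_{2i-1}=f_1$ and $\pi_{2i}=1-f_1$. Let $y_k/\pi_k=(-1)^i$ for $k\in\{2i,2i+1\}$. Then $t_y=0$ and $m_r=(2n)^r/2$. An even start leads to one independent selection in each pair $\{2i,2i+1\}$, so that $\ty=t_y$. An odd start, which has probability $f_1$, leads to one independent selection in each pair $\{2i-1,2i\}$. In that case $\ty$ is asymptotically normal with variance $4nf_1(1-f_1)$. The limit law thus has an atom of mass $1-f_1$ at $0$.

Only adjacent units have $\Delta_{kl}\neq0$. After an odd start, two adjacent sampled units are of the form $2i$ and $2i+1$, and hence $\hat V_n=0$. The interval then covers $t_y$ with probability tending to $0$.
\end{proof}

\section{Properties of interval estimation} \label{sec4}

\noindent We measure the error at the sample size $n$ by
\begin{align}
\cE_n={}&E\left|\frac{\hat V_n}{V_n}-1\right|+\sup_{u\in\mathbb R}\left|Pr\big(\ty-t_y\leq uV_n^{1/2}\big)-\Phi(u)\right|\nonumber\\
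&+\sup_{u\in\mathbb R}\left|Pr\big(\ty-t_y\leq u\hat V_n^{1/2}\big)-\Phi(u)\right|.
\end{align}
Our main result is Theorem \ref{theo1}, which is proved in Appendix \ref{appB}.

\begin{theo} \label{theo1}
Suppose that (H1) and (H2) hold. There is a constant $C$, depending only on $f_1$, such that for any set $\cN$ of $j\geq1$ integers in $[M/2,M]$,
\begin{equation} \label{main}
\frac1j\sum_{n\in\cN}\cE_n\leq C\left(\frac{\kappa}{j}\right)^{1/2}\log^2(2j).
\end{equation}
\end{theo}

\noindent The set $\cN$ may consist of the $j$ worst sample sizes for the population at hand, and neither $M$ nor $N$ appears in the bound. This gives Corollary \ref{cor1}.

\begin{cor} \label{cor1}
Suppose that (H1) and (H2) hold, and let $0<\varepsilon<1$. For some $C$ depending only on $f_1$, all the integers $n\in[M/2,M]$, with at most
$$C\kappa\,\varepsilon^{-2}\log^4(2\kappa/\varepsilon)$$
exceptions, satisfy $\cE_n\leq\varepsilon$. For every $n$ and every $u>0$, the coverage of (\ref{ci}) differs from its nominal level by at most $3\cE_n$.
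\end{cor}

\noindent Consider a sequence of populations with $f_1$ and $\kappa$ fixed. Taking for $\cN$ the whole range, we see that the coverage error is $O(n^{-1/2}\log^2n)$ for, say, $99\%$ of the sample sizes. Up to the logarithms, this is the Berry-Esseen rate for independent observations. \\

\noindent The exceptional sizes depend on $y$ and are unknown to the sampler, but it is easy to guard against them. Draw $n$ uniformly in $\{n_0-H,\ldots,n_0+H\}\subset[M/2,M]$ with $H\geq1$, and then apply the usual procedure with this $n$. The overall inclusion probabilities are still $n_0p_k$. By Theorem \ref{theo1}, the coverage error is at most $C(\kappa/H)^{1/2}\log^2(2H)$ for every population satisfying (H1) and (H2). For bounded $\kappa$, it suffices that $H\to\infty$, however slowly. \\

\noindent The weights $\Delta_{kl}/\pi_{kl}$ can be very large for close units, and one might hope to do better with another estimator. Theorem \ref{theo2}, proved in Appendix \ref{appC}, shows that at most logarithmic factors can be gained in the worst case.

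\begin{theo} \label{theo2}
Let $M\geq4$, $N=48M$ and $p_k=1/N$. Let $1\leq j\leq M/2$ and $\cN=\{M-j+1,\ldots,M\}$. For each $n\in\cN$, let $\tilde V_n$ be any real function of the start, the sample and the observed values. There is a vector $y\in\{-1,0,1\}^N$, satisfying (H2) with $\kappa=3000$, such that
\begin{equation}
\frac1j\sum_{n\in\cN}E\left|\frac{\tilde V_n}{V_n}-1\right|\geq\frac{c}{\{j\log(2j)\}^{1/2}},
\end{equation}
where $c>0$ is an absolute constant.
\end{theo}

\noindent With $j=1$, we see that no estimator is free of exceptional sizes under (H1) and (H2), even with equal probabilities. It remains to know how badly the interval can behave at these sizes. Theorem \ref{theo3}, proved in Appendix \ref{appD}, shows that the answer changes at $f_1=1/2$.

\begin{theo} \label{theo3}
Suppose that (H1) holds with $f_1<1/2$, and that (H2) holds. There are constants $K$ and $C$ depending only on $f_1$, and $C'$ depending only on $f_1$ and $u>0$, such that for every integer $n\in[M/2,M]$,
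\begin{align}
Pr\big(K\hat V_n\geq V_n\big)&\geq1-C\kappa/M, \label{t3a}\\
Pr\big\{|\ty-t_y|\leq u(K\hat V_n)^{1/2}\big\}&\geq2\Phi(u)-1-C'(\kappa/M)^{1/2}\log^2M. \label{t3b}
\end{align}
\end{theo}

\noindent By Proposition \ref{prop1}, if $f_1\geq1/2$ then (\ref{t3b}) is false for every $K$, at every nominal level above $1-f_1$. The threshold $1/2$ is therefore exact.

\section{Conclusion} \label{sec5}

\noindent Under (H1) and a bounded local kurtosis, the usual interval for randomized Chromy sampling is asymptotically exact for nearly all sample sizes, whatever the order of the list. Since the variance estimator is then consistent in ratio, the gain from implicit stratification is fully reflected in the length of the interval. When the inclusion probabilities stay below some $f_1<1/2$, the variance is, with high probability, underestimated by at most a constant factor at the remaining sizes. \\

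\noindent We have not computed the constants, so that Theorem \ref{theo3} does not provide a numerical correction. The best value of $K$ for small sampling fractions is left open, as is the logarithmic gap between Theorems \ref{theo1} and \ref{theo2}. The lower bound concerns variance estimation only, and we do not claim that (\ref{main}) is optimal for the coverage.

\begin{thebibliography}{99}
\bibitem[Assouad(1983)]{ass83} Assouad, P. (1983). Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris S\'er. I}, 296:1021--1024.
\bibitem[Barabesi et al.(2012)]{bfm12} Barabesi, L., Franceschi, S., and Marcheselli, M. (2012). Properties of design-based estimation under stratified spatial sampling with application to canopy coverage estimation. \emph{Ann. Appl. Stat.}, 6:210--228.
\bibitem[Chauvet(2012)]{cha12} Chauvet, G. (2012). On a characterization of ordered pivotal sampling. \emph{Bernoulli}, 18:1320--1340.
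\bibitem[Chauvet(2015)]{cha15} Chauvet, G. (2015). Martingale central-limit theorems for pivotal sampling. arXiv:1510.08895.
\bibitem[Chauvet(2019)]{cha19} Chauvet, G. (2019). Properties of Chromy's sampling procedure. arXiv:1912.10896.
\bibitem[Chauvet and Le Gleut(2021)]{cl21} Chauvet, G. and Le Gleut, R. (2021). Inference under pivotal sampling: properties, variance estimation, and application to tesselation for spatial sampling. \emph{Scand. J. Stat.}, 48:108--131.
\bibitem[Chauvet and Ruiz-Gazen(2016)]{cr17} Chauvet, G. and Ruiz-Gazen, A. (2016). A comparison of pivotal sampling and unequal probability sampling with replacement. arXiv:1609.02688.
\bibitem[Chen and Shao(2004)]{cs04} Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. \emph{Ann. Probab.}, 32:1985--2028.
\bibitem[Chen and Shao(2007)]{cs07} Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. \emph{Bernoulli}, 13:581--599.
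\bibitem[Chromy(1979)]{chr79} Chromy, J. R. (1979). Sequential sample selection methods. In \emph{Proceedings of the Survey Research Methods Section}, American Statistical Association, 401--406.
\bibitem[Deville and Till\'e(1998)]{dt98} Deville, J.-C. and Till\'e, Y. (1998). Unequal probability sampling without replacement through a splitting method. \emph{Biometrika}, 85:89--101.
\bibitem[Fuller(1970)]{ful70} Fuller, W. A. (1970). Sampling with random stratum boundaries. \emph{J. R. Stat. Soc. B}, 32:209--226.
\bibitem[Gallagher(1967)]{gal67} Gallagher, P. X. (1967). The large sieve. \emph{Mathematika}, 14:14--20.
\bibitem[Greene and Dasgupta(2026)]{gd26} Greene, J. T. and Dasgupta, T. (2026). Variance estimation under local pivotal methods. arXiv:2610.05464.
\bibitem[Kendall(1948)]{ken48} Kendall, D. G. (1948). On the number of lattice points inside a random oval. \emph{Quart. J. Math.}, 19:1--26.
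\bibitem[Sen(1953)]{sen53} Sen, A. R. (1953). On the estimate of the variance in sampling with varying probabilities. \emph{J. Indian Soc. Agric. Statist.}, 5:119--127.
\bibitem[Yates and Grundy(1953)]{yg53} Yates, F. and Grundy, P. M. (1953). Selection without replacement from within strata with probability proportional to size. \emph{J. R. Stat. Soc. B}, 15:253--261.
\end{thebibliography}

\appendix

\section{Preliminary results} \label{appA}

\noindent Unless otherwise stated, $c$ and $C$ are positive constants depending only on $f_1$, whose values may change. Since $\cE_n\leq4$ and $j\leq M$, Theorems \ref{theo1} and \ref{theo3} are trivial for bounded $M$. In their proofs, we therefore take $M$ larger than a suitable constant. We write
$$d_{kl}=(z_k-z_l)^2,\qquad T=n(\ty-t_y)=\sum_{k\in U}z_k(I_k-\pi_k),$$
$$v=n^2V_n,\qquad \hat v=n^2\hat V_n,\qquad \sigma_s^2=V(T|s),$$
so that $v=E(\sigma_s^2)$. Norms of $1$-periodic functions are taken over $[0,1]$.

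\subsection{Local differences} \label{appA1}

\noindent The function $\omega_r(u)=\|z(\cdot+u)-z\|_r$ is even and subadditive. Averaging the inequality $\omega_r(u)\leq\omega_r(u')+\omega_r(u-u')$ over $u'\in[0,1/M]$, and then using subadditivity again, gives
\begin{equation} \label{mod}
\omega_r(u)\leq3m_r^{1/r}\ \text{ if }|u|\leq 1/M,\qquad \omega_r(u)\leq3(1+M|u|)m_r^{1/r}\ \text{ for all }u.
\end{equation}
From $\omega_2(2u)\leq2\omega_2(u)$, we also have for $t>0$
\begin{equation} \label{doub}
\int_0^{2t}\omega_2^2\leq8\int_0^t\omega_2^2.
\end{equation}

\noindent Assumption H2 of \cite{cha19} reads $\|z-t_y\|_4^4\leq C_1N^4$, and implies $m_4\leq16C_1N^4$. His assumption H3 states that the integral of $\{z(x)-z(x')\}^2$ over the pairs $x<x'$ lying in a same interval $[(i-1)/n,i/n]$, $1\leq i\leq n$, is at least $C_2N^2/n$. This integral is at most $\int_0^{2/M}\omega_2^2\leq8m_2/M$. Hence $m_2\geq C_2N^2/8$, which gives the value of $\kappa$ announced in Section \ref{sec2}. \\

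\noindent From now on, except in Appendix \ref{appC}, we rescale $y$ so that $m_2=1$ and $m_4\leq\kappa$.

\subsection{Second-order inclusion probabilities} \label{appA2}

\noindent Let $\lambda\in[M/2,M]$ and $\theta$ be real. A \emph{border} is a real $x$ such that $\lambda x-\theta$ is an integer. Each $J_k$ contains at most one border, and $\chi_k$ is the indicator that it contains one. If $J_k$ contains the border $x$, put $a=\lambda(x-P_{k-1})$, $b=\lambda(P_k-x)$ and
$$\alpha_k=\frac{b}{a+b}\cdot\frac{1-a-b}{1-b},\qquad \beta_k=\frac{a}{a+b}\cdot\frac{1-a-b}{1-a},\qquad \gamma_k=\frac{ab}{(1-a)(1-b)}.$$
Otherwise, put $\alpha_k=\beta_k=\gamma_k=1$. For integers $k<l$, define
$$h_{kl}(\lambda,\theta)=\alpha_k\beta_l\prod_{k<i<l}\gamma_i,\qquad \bar h_{kl}(\lambda)=\int_0^1h_{kl}(\lambda,\theta)\,d\theta,\qquad \ell_{kl}=M(P_l-P_{k-1}).$$

\noindent The \emph{phase} of the start $s$ is $\theta_s=nP_{s-1}$. In this notation, Theorem 3 of \cite{cha19}, which is based on formulas of Deville, states that $E(I_kI_l|s)=\pi_k\pi_l\{1-h_{kl}(n,\theta_s)\}$ for $s\leq k<l<s+N$. For such a pair $h_{l,k+N}(n,\theta_s)=0$, because unit $s+N$ contains a border with $a=0$. By periodicity, we obtain for all $k<l<k+N$
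\begin{equation} \label{joint}
E(I_kI_l|s)=\pi_k\pi_l\{1-h_{kl}(n,\theta_s)-h_{l,k+N}(n,\theta_s)\}.
\end{equation}
Since $h_{k,k+1}(n,\theta_k)>0$, we have $V_n>0$ under (H2). \\

\noindent The start can be generated as the unit whose interval contains a uniform point $X\in[0,1)$. Then $nX$ is uniform modulo $1$, and $0\leq nX-\theta_s\leq f_1$. For any arc $A$ of $\mathbb R/\mathbb Z$ with length $|A|$, it follows that
\begin{equation} \label{arc}
Pr(\theta_s\in A)\leq|A|+f_1.
\end{equation}

\begin{lem} \label{lem1}
Let $k<l$. Let $q_{kl}(\lambda,\theta)$ be the proportion of the pairs $(x,x')\in J_k\times J_l$ such that $[x,x']$ contains no border.
\begin{itemize}
\item[(i)] We have $(1-f_1)^2q_{kl}\leq h_{kl}\leq1-(1-f_1^2)(1-q_{kl})$ and $h_{kl}\leq Ce^{-c\ell_{kl}}$.
\item[(ii)] Suppose that $[P_{k-1},P_l]\subset[x_0-t,x_0+t]$. The function $(\lambda,\phi)\mapsto h_{kl}(\lambda,\lambda x_0+\phi)$ is Lipschitz. When none of $P_{k-1},\ldots,P_l$ is a border, its derivatives in $\phi$ and in $\lambda$ are bounded in absolute value by $H_{kl}$ and $tH_{kl}$ respectively, where
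$$H_{kl}=Ce^{-c\ell_{kl}}\left(1+\frac{\chi_k}{Mp_k}+\frac{\chi_l}{Mp_l}\right).$$
\item[(iii)] We have $1-\bar h_{kl}\geq c\min(1,\ell_{kl})$ and $M|\bar h_{kl}'|\leq C\min(1,\ell_{kl})$.
\end{itemize}
\end{lem}

\begin{proof}
(i) All the factors of $h_{kl}$ lie in $[0,1]$. Since $a+b\leq f_1$, a unit containing a border has $\gamma_i\leq f_1^2$. If such a unit lies strictly between $k$ and $l$, then $q_{kl}=0$ and $h_{kl}\leq f_1^2$. Otherwise, $h_{kl}$ is the product of $q_{kl}$ and of two factors in $[1-f_1,1]$. The number of these intermediate units is between $\ell_{kl}/2-2$ and $\ell_{kl}+1$, which gives the exponential bound.

(ii) The function is smooth except when a border meets one of $P_{k-1},\ldots,P_l$. When a border tends to $P_{k-1}$ or to $P_l$, the factor $\alpha_k$ or $\beta_l$ tends to $1$. When a border tends to an inner point $P_i$ from either side, the factor of unit $i$ or that of unit $i+1$ tends to $0$. The function is therefore continuous. Where it is smooth, a unit $i$ containing a border has
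$$a=\phi+m-\lambda(P_{i-1}-x_0),\qquad b=\lambda(P_i-x_0)-\phi-m$$
for a locally constant integer $m$. The derivatives of $a$ and $b$ are bounded by $1$ in $\phi$, and by $t$ in $\lambda$. As functions of $(a,b)$, the factors $\alpha_i$ and $\beta_i$ have gradients at most $C/(a+b)\leq C/(Mp_i)$, and $\gamma_i$ has a bounded gradient. The product rule and the count of intermediate borders give the result.

(iii) For a uniform $\theta$, the interval $[x,x']$ contains a border with probability $\min\{1,\lambda(x'-x)\}$. With $t=P_l-P_{k-1}$, this is at least $\min(1,\lambda t)(x'-x)/t$. The mean of $x'-x$ over $J_k\times J_l$ is at least $t/2$, so that (i) gives the first bound. For the second, use (ii) with $x_0=P_{k-1}$ and integrate in $\phi$, noting that $\int_0^1\chi_k\,d\phi=\lambda p_k$.
\end{proof}

\noindent Let $\cP=\{(k,l):1\leq k\leq N,\ k<l,\ \ell_{kl}\leq M/2\}$. Since $\ell_{kl}+\ell_{l,k+N}>M$, the elements of $\cP$ represent distinct unordered pairs of units. We have $\ell_{kl}\geq M(x'-x)$ on $J_k\times J_l$. By (\ref{mod}), any non-increasing function $\psi\geq0$ therefore satisfies
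\begin{equation} \label{sum}
\sum_{\cP}\pi_k\pi_l\,\psi(\ell_{kl})|z_k-z_l|^r\leq CMm_r\int_0^\infty\psi(u)(1+u)^r\,du,\qquad r=2,4.
\end{equation}
By (\ref{joint}) and Lemma \ref{lem1}(i),
\begin{equation} \label{near}
1-\frac{E(I_kI_l|s)}{\pi_k\pi_l}=\begin{cases}h_{kl}(n,\theta_s)+O(e^{-cM})&\text{for the pairs in }\cP,\\ O(e^{-cM})&\text{for the other pairs.}\end{cases}
\end{equation}
By (\ref{mod}), the sum of $\pi_k\pi_ld_{kl}$ over all pairs is at most $CM^4$. The remainders in (\ref{near}) thus contribute $O(1)$ to such a sum, even after multiplication by weights of order $M^{1/2}$. In particular, (\ref{sum}) gives
\begin{equation} \label{upper}
\sigma_s^2=\sum_{\cP}\pi_k\pi_ld_{kl}h_{kl}(n,\theta_s)+O(1)\leq CM\qquad\text{for every start }s.
\end{equation}

\subsection{Sampling with a fixed start} \label{appA3}

\noindent In this subsection $s$ is fixed, and all probabilities are conditional on $s$. Let $\eta=(1-f_1)/2$, and let $g$ be the smallest positive integer with $f_1^g\leq\eta/2$. Put $n'=\lfloor n/(g+1)\rfloor$, $k_0=s-1$ and $k_{n'}=s+N-1$. For $0<i<n'$, choose $k_i$ such that
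$$\pi_s+\cdots+\pi_{k_i}\in[(g+1)i+\eta,\ (g+1)i+1-\eta],$$
which is possible since this interval has length $f_1$. Each block $B_i=\{k_{i-1}+1,\ldots,k_i\}$ has a total inclusion probability between $g$ and $2g+2$, and contains at most $C$ sampled units. \\

\noindent Put $Z_i=D_{k_i}$. A block contains at least $g$ steps of type (b), and each of them is a reset with probability at least $1-f_1$. The probability $r_i$ that there is no reset in $B_i$ is thus at most $\eta/2$. Moreover,
$$E(Z_i|Z_{i-1})=E(Z_i)+r_i\{Z_{i-1}-E(Z_{i-1})\}.$$
Since $E(Z_i)\in[\eta,1-\eta]$ for $0<i<n'$, while $Z_0=Z_{n'}=0$, this has two consequences. First, every possible value of a pair $(Z_i,Z_{i'})$ has probability at least $\eta^2/2$. Second, if $Y$ is a function of $(D_k)_{k\leq k_i}$ and $Y'$ is a function of $(D_k)_{k\geq k_{i'}}$, with $i\leq i'$, then
\begin{equation} \label{mix}
|Cov(Y,Y')|\leq C\,2^{-(i'-i)}\|Y\|_2\|Y'\|_2.
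\end{equation}
Indeed, by the Markov property this is the covariance of $E(Y|Z_i)$ and $E(Y'|Z_{i'})$, which are affine functions of the binary variables $Z_i$ and $Z_{i'}$.

\begin{lem} \label{lem2}
For any real weights $w_{kl}$,
$$V\Big(\sum_{\cP}w_{kl}d_{kl}I_kI_l\,\Big|\,s\Big)\leq C\sum_{\cP}(1+\ell_{kl})^3w_{kl}^2d_{kl}^2E(I_kI_l|s).$$
\end{lem}

\begin{proof}
Extend the blocks periodically, and shift each pair by a period if needed so that $s\leq k<s+N$. Let $Y_{ir}$ be the sum of the terms with $k\in B_i$ and $l\in B_{i+r}$. For a given $r\geq0$, inequality (\ref{mix}) applies to the variables with $i+r\leq n'$, and there are at most $r$ other variables. Hence $V(\sum_iY_{ir})\leq C(1+r)\sum_iE(Y_{ir}^2)$. By the Minkowski and Cauchy-Schwarz inequalities,
$$V\Big(\sum_{i,r}Y_{ir}\Big)\leq C\sum_{i,r}(1+r)^3E(Y_{ir}^2).$$
Each $Y_{ir}$ has at most $C$ non-zero terms, so that $Y_{ir}^2$ is at most $C$ times the sum of their squares. These terms satisfy $r\leq1+\ell_{kl}$.
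\end{proof}

\noindent Put $\rho_M=(\kappa/M)^{1/2}\log^2M$. The second part of the next lemma plays the role of the randomized concentration inequalities of \cite{cs07}.

\begin{lem} \label{lem3}
Suppose that $\sigma_s^2\geq c_0M$. The following holds with $C$ depending only on $f_1$ and $c_0>0$.
\begin{itemize}
\item[(i)] $\sup_u|Pr(T\leq u\sigma_s|s)-\Phi(u)|\leq C\rho_M$.
\item[(ii)] There is a partition of $U$ into sets $A_1,A_2,A_3$ such that, for $a=1,2,3$, any real $x$ and any function $R\geq0$ of $(I_k)_{k\notin A_a}$,
$$Pr(|T-x|\leq R\,|\,s)\leq C\{M^{-1/2}E(R|s)+\rho_M\}.$$
\end{itemize}
\end{lem}

\begin{proof}
We may assume that $\rho_M$ is small. Let $\mu_i$ be the mean of the $z_k$'s in $B_i$, with weights $p_k$. Summation by parts gives $T=\sum_{i=1}^{n'}X_i$, where
$$X_i=\sum_{k\in B_i}(z_k-\mu_i)I_k+(\mu_i-\mu_{i+1})\{Z_i-E(Z_i)\},$$
the last term being $0$ for $i=n'$. The variable $X_i$ is centred, and is a function of $(D_k)_{k_{i-1}\leq k\leq k_i}$. A block covers an interval of length between $1/M$ and $C/M$. By Jensen's inequality, $E|X_i|^r\leq CM^2\iint|z(x)-z(x')|^r$, where $x$ and $x'$ range over the interval covered by $B_i\cup B_{i+1}$. From (\ref{mod}) and the Cauchy-Schwarz inequality,
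\begin{equation} \label{mom}
\sum_iE(X_i^2)\leq CM,\qquad\sum_iE(X_i^4)\leq CM\kappa,\qquad\sum_iE|X_i|^3\leq CM\kappa^{1/2}.
\end{equation}

Let $m=\lceil4\log_2M\rceil+1$. For $i>m$, restart the chain at $k_{i-m}$ from a new independent copy of $Z_{i-m}$, keep the same resets, and let $X_i'$ be the resulting version of $X_i$. For $i\leq m$, put $X_i'=X_i$. The sequence $(X_i')$ is $m$-dependent, and $X_i'$ has the same law as $X_i$. The two coincide if there is a reset in $B_{i-m+1},\ldots,B_{i-1}$, so that $Pr(X_i'\neq X_i)\leq M^{-4}$. H\"older's inequality and (\ref{mom}) give
$$\sum_i\|X_i-X_i'\|_2\leq2M^{-1}\sum_i\|X_i\|_4\leq C\kappa^{1/4}.$$
By Theorem 2.6 of \cite{cs04}, a sum of centred $m$-dependent variables $Y_i$ with variance $1$ is within Kolmogorov distance $75(10m+1)^2\sum_iE|Y_i|^3$ of the standard normal law. We apply this to the $X_i'$, and return to the $X_i$ by the two preceding bounds. It follows that any sum of some of the $X_i$'s, whose standard deviation is at least $\sigma_s/4$, is within Kolmogorov distance $C\rho_M$ of the centred normal law with the same variance. This proves (i).

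By (\ref{mom}), $\max_i\|X_i\|_2\leq(CM\kappa)^{1/4}\leq\sigma_s/12$. Adding the $X_i$'s one at a time, we can form two consecutive sums $T_1$ and $T_2$ with standard deviations in $[\sigma_s/4,\sigma_s/3]$. The remainder $T_3$ has a standard deviation at least $\sigma_s/3$. Write $T_a=\sum_{i_1<i\leq i_2}X_i$, and let $A_a$ be the union of the corresponding blocks. Condition on the $D_k$'s with $k\leq k_{i_1}$ or $k\geq k_{i_2}$. This determines $R$ and $T-T_a$. The conditional law of $T_a$ is its law given $(Z_{i_1},Z_{i_2})$, which is at most $2/\eta^2$ times its unconditional law. It therefore gives mass at most $C(M^{-1/2}R+\rho_M)$ to any interval of length $2R$. Taking expectations proves (ii).
\end{proof}

\section{Proof of Theorem \ref{theo1}} \label{appB}

\noindent We first show that, for most $n$, the phase is nearly uniform and has little effect on sums of local terms. We then deal with the variance estimator, and finally with the normal approximation. Put $\delta=j^{-1/2}$, $L=\log(2j)$ and $\e(x)=\exp(2\pi\mathrm{i}x)$. Choose a prime $Q$ with $M<Q\leq2M$, and let
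$$\mathcal C_i=\{k\in U:\ i/Q\leq P_{k-1}<(i+1)/Q\},\qquad i=0,\ldots,Q-1.$$

\subsection{Averaging over the sample size} \label{appB1}

\begin{lem} \label{lem4}
Let $u_0,\ldots,u_{Q-1}$ be complex Lipschitz functions on $[M/2,M]$. For any integer $r$ not divisible by $Q$ and any $t\geq1$,
$$\sum_{n\in\cN}\Big|\sum_iu_i(n)\e(-rni/Q)\Big|^2\leq C\sum_i\int_{M/2}^M\big(t|u_i|^2+t^{-1}M^2|u_i'|^2\big)\,d\lambda.$$
\end{lem}

\begin{proof}
Put $S_b(\lambda)=\sum_iu_i(\lambda)\e(-bi/Q)$. The residues $rn$ modulo $Q$ are distinct, so that the left-hand side is at most $\sum_{b=0}^{Q-1}\sup_\lambda|S_b(\lambda)|^2$. As in \cite{gal67},
$$\sup|S_b|^2\leq\frac2M\int|S_b|^2+2\int|S_b||S_b'|\leq\frac CM\int\big(t|S_b|^2+t^{-1}M^2|S_b'|^2\big).$$
Sum over $b$, and apply Parseval's identity on $\mathbb Z/Q\mathbb Z$.
\end{proof}

\noindent For $0\leq\theta<1$, let $\Xi_n(\theta)$ be $Pr(\theta_s\bmod1\leq\theta)-\theta$, minus its mean over $\theta$. Put $\xi_n=\|\Xi_n\|_2$. For a $1$-periodic Lipschitz function $G$, integration by parts gives
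\begin{equation} \label{ipp}
E\{G(\theta_s)\}-\int_0^1G=-\int_0^1G'\,\Xi_n.
\end{equation}
By Parseval's identity, $\xi_n^2\leq\sum_{r\neq0}r^{-2}|E\{\e(-r\theta_s)\}|^2$. For $1\leq|r|\leq j<Q$, we apply Lemma \ref{lem4} with $t=|r|$ and
$$u_i(\lambda)=\sum_{k\in\mathcal C_i}p_k\,\e\{-r\lambda(P_{k-1}-i/Q)\}.$$
Since $|u_i|\leq2/M$ and $|u_i'|\leq C|r|/M^2$, we get $\sum_{n\in\cN}|E\{\e(-r\theta_s)\}|^2\leq C|r|$. The terms with $|r|>j$ contribute at most $2/j$ to each $\xi_n^2$. Therefore
\begin{equation} \label{disc}
\sum_{n\in\cN}\xi_n^2\leq CL.
\end{equation}

\noindent We use two systems of weights $w_{kl}(\lambda)$ on $\cP$, namely
$$w_{kl}=1\qquad\text{and}\qquad w_{kl}=w_{kl}^\circ:=\frac{\bar h_{kl}}{1+\delta-\bar h_{kl}}.$$
The second is a regularized form of the Sen-Yates-Grundy weights for a uniform phase. By Lemma \ref{lem1}, we have
\begin{equation} \label{wb}
|w_{kl}|+M|w_{kl}'|\leq\frac{C}{\delta+\min(1,\ell_{kl})}\ \text{ for both systems,}\qquad w_{kl}^\circ\leq\frac{Ce^{-c\ell_{kl}}}{\delta+\ell_{kl}}.
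\end{equation}
For either system, define
\begin{align*}
G_n(\theta)&=\sum_{\cP}\pi_k\pi_ld_{kl}w_{kl}(n)h_{kl}(n,\theta),\qquad \bar G_n=\int_0^1G_n,\\
\Gamma_n(\theta)&=\sum_{\cP}\pi_k\pi_ld_{kl}w_{kl}(n)|\partial_\theta h_{kl}(n,\theta)|.
\end{align*}

\begin{lem} \label{lem5}
For either system, $\|\Gamma_n\|_2^2\leq CM^2\kappa L^2$ for every $n\in\cN$, and
$$\sum_{n\in\cN}\|G_n-\bar G_n\|_2^2\leq CM^2\kappa L^2.$$
\end{lem}

\begin{proof}
We have $G_n(\theta)=\sum_ig_i(n,\theta-ni/Q)$, where
$$g_i(\lambda,\phi)=\sum_{(k,l)\in\cP,\ k\in\mathcal C_i}\lambda^2p_kp_ld_{kl}w_{kl}(\lambda)h_{kl}(\lambda,\lambda i/Q+\phi).$$
Let $\Omega_i(\lambda,\phi)$ be the sum of $|F|+|\partial_\phi F|+M|\partial_\lambda F|$ over the terms $F$ of $g_i$. We use (\ref{wb}) and Lemma \ref{lem1}, with $x_0=i/Q$ and $t=(1+\ell_{kl})/M$. For some $c>0$, which is kept fixed in this proof,
$$\Omega_i\leq C\sum_{(k,l)\in\cP,\ k\in\mathcal C_i}d_{kl}\frac{e^{-2c\ell_{kl}}}{\delta+\ell_{kl}}\big(M^2p_kp_l+Mp_l\chi_k+Mp_k\chi_l\big).$$
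Put $\psi(u)=e^{-cu}/(\delta+u)$, $W_i(x)=e^{-cM|x-i/Q|}$ and
$$\Lambda(x)=M\int_{\mathbb R}\psi(M|u|)\{z(x+u)-z(x)\}^2\,du.$$
By Minkowski's inequality and (\ref{mod}), $\|\Lambda\|_2\leq C\kappa^{1/2}L$. For $k\in\mathcal C_i$, $x\in J_k$ and $x'\in J_l$, we have
$$\frac{e^{-2c\ell_{kl}}}{\delta+\ell_{kl}}\leq C\psi(M|x'-x|)\min\{W_i(x),W_i(x')\}.$$
It follows that
$$\Omega_i\leq CM\int_{\mathbb R}W_i\Lambda+C\sum_{x\text{ border}}W_i(x)\Lambda(x).$$
Both $M\int W_i$ and the sum of $W_i$ over the borders are bounded. Integrating a sum over the borders with respect to $\phi\in[0,1]$ gives $\lambda$ times the integral over $\mathbb R$. The Cauchy-Schwarz inequality thus yields, for every $\lambda$,
\begin{equation} \label{loc}
\sum_i\int_0^1\Omega_i^2\,d\phi\leq CM\sum_i\int_{\mathbb R}W_i\Lambda^2\leq CM\|\Lambda\|_2^2\leq CM\kappa L^2.
\end{equation}
Since $\Gamma_n(\theta)\leq\sum_i\Omega_i(n,\theta-ni/Q)$ and $Q\leq 2M$, the first claim follows.

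The $r$-th Fourier coefficient of $G_n$ is $\sum_i\hat g_i(n,r)\e(-rni/Q)$, where $\hat g_i(\lambda,r)$ is that of $g_i(\lambda,\cdot)$. When $Q$ does not divide $r$, we apply Lemma \ref{lem4} with $t=1$. By Parseval's identity and (\ref{loc}), these frequencies contribute at most $CM^2\kappa L^2$ in total. The non-zero multiples of $Q$ contribute at most $Q^{-2}\|G_n'\|_2^2\leq C\kappa L^2$ for each $n$.
\end{proof}

\noindent Define
$$\tau_n=\delta L+(\kappa L/M)^{1/2}+M^{-1}\sum\big(\|G_n-\bar G_n\|_2+\|\Gamma_n\|_2\,\xi_n\big),$$
where the sum is over the two systems of weights. By Lemma \ref{lem5}, (\ref{disc}) and the Cauchy-Schwarz inequality,
\begin{equation} \label{tau}
\frac1j\sum_{n\in\cN}\tau_n\leq C(\kappa/j)^{1/2}L^{3/2}.
\end{equation}
Applying (\ref{ipp}) to $|G_n-\bar G_n|$, we obtain for either system
\begin{equation} \label{flat}
E|G_n(\theta_s)-\bar G_n|\leq M\tau_n.
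\end{equation}
Note that $M\tau_n\geq c$, so that terms $O(1)$ are also $O(M\tau_n)$.

\subsection{Variance estimator} \label{appB2}

\noindent Take first $w_{kl}=1$. By (\ref{upper}) and (\ref{flat}), we have $|v-\bar G_n|\leq CM\tau_n$ and
\begin{equation} \label{condvar}
E|\sigma_s^2-v|\leq CM\tau_n.
\end{equation}
By Lemma \ref{lem1}(i) and (\ref{doub}),
$$\bar G_n\geq(1-f_1)^2n^2\int_0^{1/(2M)}(1-nu)\,\omega_2(u)^2\,du\geq cM.$$
We shall prove that
\begin{equation} \label{goal}
\cE_n\leq C\big(L^{1/2}\tau_n+\rho_M+j^{-1}\big).
\end{equation}
Since $\cE_n\leq4$, we may assume that $\tau_n$ is small, and then $v\geq cM$. \\

\noindent Now take $w_{kl}=w_{kl}^\circ(n)$, and set $w_{kl}^\circ=0$ for the pairs outside $\cP$. With sums over all unordered pairs, put
$$v^\circ=\sum w_{kl}^\circ d_{kl}I_kI_l,\qquad \Sigma=\sum d_{kl}|\Delta_{kl}-w_{kl}^\circ\pi_{kl}|.$$
For a pair in $\cP$, equation (\ref{near}) and the definition of $w_{kl}^\circ$ give
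$$\frac{\Delta_{kl}-w_{kl}^\circ\pi_{kl}}{\pi_k\pi_l}=(1+w_{kl}^\circ)\big[E\{h_{kl}(n,\theta_s)\}-\bar h_{kl}+O(e^{-cM})\big]+\delta w_{kl}^\circ.$$
By (\ref{ipp}), the first term contributes to $\Sigma$ at most the sum of $\|\Gamma_n\|_2\xi_n$ over the two systems, plus $O(1)$. By (\ref{sum}) and (\ref{wb}), the second term contributes at most $CM\delta L$. The pairs outside $\cP$ contribute $O(1)$. Hence $\Sigma\leq CM\tau_n$. \\

\noindent We have $E|\hat v-v^\circ|\leq\Sigma$ and $|E(v^\circ)-v|\leq\Sigma$. By (\ref{near}), $E(v^\circ|s)$ is equal to $-G_n(\theta_s)+O(1)$ plus a quantity which does not depend on $s$. With (\ref{flat}), this gives
\begin{equation} \label{bias}
E|E(\hat v|s)-v|\leq CM\tau_n.
\end{equation}

\noindent Let $\cA$ be any family of pairs, possibly depending on $s$, and let $\hat v_{\cA}$ be the part of $\hat v$ due to these pairs. Let $v_{\cA}^*$ be the same sum with the weights $w_{kl}^*=\min(w_{kl}^\circ,\Delta_{kl}/\pi_{kl})$. Pairs with $\pi_{kl}=0$, if any, are ignored. Then $E|\hat v_{\cA}-v_{\cA}^*|\leq\Sigma$ and $(w_{kl}^*)^2\pi_{kl}\leq w_{kl}^\circ\pi_k\pi_l$. From Lemma \ref{lem2}, (\ref{sum}) and (\ref{wb}),
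$$E\{V(v_{\cA}^*|s)\}\leq C\sum_{\cP}(1+\ell_{kl})^3w_{kl}^\circ\pi_k\pi_ld_{kl}^2\leq CM\kappa L.$$
Therefore
\begin{equation} \label{fluct}
E|\hat v_{\cA}-E(\hat v_{\cA}|s)|\leq2\Sigma+C(M\kappa L)^{1/2}\leq CM\tau_n.
\end{equation}
Taking all the pairs in (\ref{fluct}) and using (\ref{bias}), the first term of $\cE_n$ is at most $C\tau_n$.

\subsection{Normal approximation} \label{appB3}

\noindent Call a start regular if $|\sigma_s^2-v|\leq v/2$. By (\ref{condvar}), the other starts have a total probability at most $C\tau_n$. For a regular start, Lemma \ref{lem3}(i) gives
$$\sup_u|Pr(T\leq uv^{1/2}|s)-\Phi(u)|\leq C\rho_M+C|\sigma_s^2/v-1|.$$
The second term of $\cE_n$ is thus at most $C(\rho_M+\tau_n)$. \\

\noindent For a regular start, take the partition of Lemma \ref{lem3}(ii). A pair of units is disjoint from at least one of the three sets. We may thus split the pairs into families $\cA_1,\cA_2,\cA_3$, where the pairs in $\cA_a$ do not meet $A_a$. Given $s$, the variable
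$$R_a=|\hat v_{\cA_a}-E(\hat v_{\cA_a}|s)|+|E(\hat v|s)-v|$$
is a function of $(I_k)_{k\notin A_a}$, and $|\hat v-v|\leq3\max_aR_a$. If exactly one of the events $\{T\leq u\hat v^{1/2}\}$ and $\{T\leq uv^{1/2}\}$ occurs, then for some $a$
$$|T-uv^{1/2}|\leq|u|\,|\hat v-v|\,v^{-1/2}\leq3|u|R_av^{-1/2}.$$
By Lemma \ref{lem3}(ii), (\ref{bias}) and (\ref{fluct}), it follows that
$$|Pr(T\leq u\hat v^{1/2})-\Phi(u)|\leq C\{(1+|u|)\tau_n+\rho_M\}.$$
We use this for $|u|\leq u_0=(2L)^{1/2}$. Since $Pr(T\leq u\hat v^{1/2})$ is non-decreasing in $u$, the error for $|u|>u_0$ is at most the error at $\pm u_0$ plus $\Phi(-u_0)\leq1/(2j)$. This proves (\ref{goal}). As $j\leq M$, we have $\rho_M\leq C(\kappa/j)^{1/2}L^2$, and Theorem \ref{theo1} follows from (\ref{tau}). \qed

\subsection{Proof of Corollary \ref{cor1}}

\noindent Suppose that there are $j\geq1$ sizes with $\cE_n>\varepsilon$. Theorem \ref{theo1} gives $j\leq C\kappa\varepsilon^{-2}\log^4(2j)$. Since $\log^4(2j)\leq Cj^{1/2}$, we get $\log(2j)\leq C\log(2\kappa/\varepsilon)$, and the bound on $j$ follows.

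Put $F(u)=Pr(T\leq u\hat v^{1/2})$. The coverage is $F(u)-Pr(T<-u\hat v^{1/2})$. For any $u'>u$, the last probability lies between $F(-u')-Pr(T=\hat v=0)$ and $F(-u)$. Moreover, $Pr(T=\hat v=0)\leq\lim_{x\to-\infty}F(x)\leq\cE_n$. Letting $u'\to u$ gives the bound $3\cE_n$. \qed

\section{Proof of Theorem \ref{theo2}} \label{appC}

\noindent We follow the hypercube method of \cite{ass83}. The population carries one sign for each $n\in\cN$. This sign affects $V_n$, but for a positive fraction of the starts it does not affect the law of the data in a sample of size $n$. Here $f_1=1/48$, and the constants are absolute. \\

\noindent Let $\|x\|$ be the distance from $x$ to the nearest integer, and let $\Psi(x)=\max(0,1-4\|x\|)$. For $\epsilon\in\{-1,1\}^{\cN}$, put
$$g_\epsilon(x)=a\sum_{n\in\cN}\epsilon_n\Psi(nx),\qquad a^{-1}=1+\{2j\log(1024j^4)\}^{1/2}.$$
We call $\epsilon$ admissible if $\sup|g_\epsilon|\leq1$. We have $g_\epsilon(x)=aF(Mx,x)$, where $F(u,x)=\sum_{r=0}^{j-1}\epsilon_{M-r}\Psi(u-rx)$. The Lipschitz constants of $F$ are at most $4j$ in $u$ and $4j^2$ in $x$. Hence $\sup|F|$ exceeds by at most $1$ its maximum over a regular grid of $(8j^2)^2$ points of the unit torus. By Hoeffding's inequality and a union bound, at least $7/8$ of the vectors $\epsilon$ are admissible. \\

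\noindent For an admissible $\epsilon$, we generate a random population. For $i=0,\ldots,16M-1$, let $x_i=(3i+1)/N$ and
$$(y_{3i+1},y_{3i+2},y_{3i+3})=(\zeta_i,\ \zeta_i\zeta_i',\ 0).$$
The $\zeta_i$ and $\zeta_i'$ are independent signs, with means $0$ and $g_\epsilon(x_i)$ respectively, and they are independent of the sampling. We write $E_\epsilon$ for the joint expectation. Every such population has $m_4\leq16N^4$ and $\omega_2(1/N)^2\geq2N^2/3$. By (\ref{mod}), $m_2\geq2N^2/27$, and (H2) holds with $\kappa=3000$. Also, the sample size is fixed, so that
\begin{equation} \label{vup}
V_n\leq4(N/n)^2\sum_{\{k,l\}}\Delta_{kl}=2(N/n)^2\sum_{k\in U}\pi_k(1-\pi_k)\leq CM.
\end{equation}

\noindent Fix $n\in\cN$, and let $\epsilon$ and $\epsilon'$ be admissible vectors which differ only in the coordinate $n$. The quantity $E_\epsilon(y_k-y_l)^2$ depends on $\epsilon$ only for the pairs $\{3i+1,3i+2\}$, for which it equals $2-2g_\epsilon(x_i)$. By (\ref{joint}), such a pair can be selected only if there is a border within $1/N$ of $x_i$. By (\ref{arc}) this has probability at most $3/48$, and so $\Delta_{3i+1,3i+2}\geq(n/N)^2/2$. The function $x\mapsto\Psi(nx)$ has mean $1/4$ and Lipschitz constant at most $4M$, and the $x_i$'s have spacing $1/(16M)$. Its average over the $x_i$'s is thus at least $1/8$. It follows that
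\begin{equation} \label{sep}
|E_\epsilon(V_n)-E_{\epsilon'}(V_n)|\geq2a\sum_i\Psi(nx_i)\geq4aM.
\end{equation}

\noindent By (\ref{arc}), the event $\mathcal B=\{\|\theta_s\|\geq1/3\}$ has probability at least $1/4$. Suppose that it occurs. If $3i+1$ and $3i+2$ are both selected, then $\|nx_i-\theta_s\|\leq1/48$. In that case $\Psi(nx_i)=0$, and $g_\epsilon(x_i)=g_{\epsilon'}(x_i)$. If they are not both selected, the law of the values observed in the triple does not depend on $\zeta_i'$. Given $\mathcal B$, the data therefore have the same law under $\epsilon$ and $\epsilon'$, and $E_\epsilon(\tilde V_n|\mathcal B)=E_{\epsilon'}(\tilde V_n|\mathcal B)$. Since $V_n$ is independent of $\mathcal B$, equation (\ref{sep}) gives
$$E_\epsilon|\tilde V_n-V_n|+E_{\epsilon'}|\tilde V_n-V_n|\geq aM.$$

\noindent For each $n$, at least $3/4$ of the vectors $\epsilon$ are admissible together with their neighbour $\epsilon'$. Summing over $\epsilon$ and $n$, we find an admissible $\epsilon$ such that $j^{-1}\sum_{n\in\cN}E_\epsilon|\tilde V_n-V_n|\geq3aM/8$. The same inequality holds for at least one realization of the population, and (\ref{vup}) gives the result. \qed

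\section{Proof of Theorem \ref{theo3}} \label{appD}

\noindent Put $\varepsilon=(1-2f_1)/10$. Let $\mathcal Q$ be the set of the pairs $(k,l)$ with $1\leq k\leq N$, $k<l$ and $n(P_{l-1}-P_k)\leq1/2+2\varepsilon$. They satisfy $\ell_{kl}\leq3$, so that $\mathcal Q\subset\cP$. \\

\noindent For $(k,l)\in\mathcal Q$, a proportion at least $\varepsilon^2$ of the points $(x,x')\in J_k\times J_l$ satisfy $n(x'-x)\leq1/2+4\varepsilon$. By (\ref{arc}), such an interval $[x,x']$ contains no border with probability at least $1/2-4\varepsilon-f_1=\varepsilon$. Equation (\ref{joint}) and Lemma \ref{lem1}(i) give $\Delta_{kl}\geq\varepsilon^3\pi_k\pi_l/4\geq\varepsilon^3\pi_{kl}/4$. Hence
\begin{equation} \label{Y}
\hat v\geq\frac{\varepsilon^3}{4}Y,\qquad\text{where }Y=\sum_{\mathcal Q}d_{kl}I_kI_l.
\end{equation}
By Lemma \ref{lem2} and (\ref{sum}), $V(Y|s)\leq CM\kappa$ for every start. \\

\noindent We now bound $E(Y|s)$ from below. The function $\tilde z(t)=z\{(\theta_s+t)/n\}$ has period $n$, and the borders correspond to the integer values of $t$. Put
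$$\Theta_i=\iint_{t<i<t',\ t'-t\leq1/2+2\varepsilon}\{\tilde z(t)-\tilde z(t')\}^2\,dt\,dt'.$$
These domains are disjoint. By (\ref{near}) and the upper bound in Lemma \ref{lem1}(i),
\begin{equation} \label{EY}
E(Y|s)\geq(1-f_1^2)\sum_{i=0}^{n-1}\Theta_i-C.
\end{equation}
Let $\mu_i^+$ and $\mu_i^-$ be the means of $\tilde z$ over $[i,i+\varepsilon]$ and over $[i-\varepsilon,i]$. By Jensen's inequality,
$$\int_{i-1/2-\varepsilon}^{i}(\tilde z-\mu_i^+)^2\leq\frac{\Theta_i}{\varepsilon},\qquad
\int_i^{i+1/2+\varepsilon}(\tilde z-\mu_i^-)^2\leq\frac{\Theta_i}{\varepsilon},\qquad
(\mu_i^+-\mu_i^-)^2\leq\frac{\Theta_i}{\varepsilon^2}.$$
The integral of $(\tilde z-\mu_i^+)^2$ over $[i-1/2-\varepsilon,i+1/2+\varepsilon]$ is thus at most $C\Theta_i$. Two consecutive such intervals overlap on a length $2\varepsilon$, so that $(\mu_i^+-\mu_{i+1}^+)^2\leq C(\Theta_i+\Theta_{i+1})$. Therefore
$$\int_{i-1/2}^{i+3/2}(\tilde z-\mu_i^+)^2\leq C(\Theta_i+\Theta_{i+1}).$$
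Summing over $i$, we obtain
$$C\sum_{i=0}^{n-1}\Theta_i\geq\int_0^n\!\!\int_0^1\{\tilde z(t+u)-\tilde z(t)\}^2\,du\,dt=n^2\int_0^{1/n}\omega_2^2\geq\frac{n^2}{M}.$$
By (\ref{EY}), $E(Y|s)\geq cM$ for every start. Chebyshev's inequality and (\ref{Y}) give $Pr(\hat v<c_*M)\leq C\kappa/M$ for some $c_*>0$. \\

\noindent By (\ref{upper}), there is a constant $C_*$ such that $\sigma_s^2\leq C_*M$ for all $s$, and hence $v\leq C_*M$. Take $K=C_*/c_*$. Then $K\hat v\geq C_*M$ with probability at least $1-C\kappa/M$, which proves (\ref{t3a}). \\

\noindent Finally, put $c_0=2\Phi(-u)u^2C_*$. If $\sigma_s^2<c_0M$, Chebyshev's inequality gives $Pr\{|T|>u(C_*M)^{1/2}\,|\,s\}\leq2\Phi(-u)$. If $\sigma_s^2\geq c_0M$, Lemma \ref{lem3}(i) bounds the same probability by $2\Phi(-u)+C'\rho_M$. Since $\min(1,\kappa/M)\leq\rho_M$, inequality (\ref{t3b}) follows. \qed

\end{document}
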